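# A short convergence proof for a composite iteration for mixed equilibrium problems, variational inclusions and nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the strong convergence theorem of Jeong (Fixed Point Theory Appl. 2014:57, 2014) for common solutions of a generalized mixed equilibrium problem, a system of two such problems, a variational inclusion and the fixed point problem of a nonexpansive semigroup in a Hilbert space. Like the original proof, ours takes the iteration to be well defined and requires strict bounds on the four step sizes and on the viscosity coefficient. The printed statement also admits equality in these five bounds, and we show that it is false in each of the five cases. Our proof uses one inequality for forward-backward mappings and one scalar recursion. It makes no estimate of $\|x_{n+1}-x_n\|$, so all conditions on successive differences of the parameters can be removed.

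**MSC:** 47H05; 47H09; 47H20; 47J25

**Keywords:** viscosity approximation; forward-backward mapping; generalized mixed equilibrium problem; variational inclusion; nonexpansive semigroup

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *nonexpansive semigroup* on $H$ is a family $\mathfrak S=\{T(t):t\ge0\}$ of 1-Lipschitz self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. We write $\operatorname{Fix}(\mathfrak S)$ for its set of common fixed points. For $\nu>0$, a mapping $V$ is *$\nu$-inverse strongly monotone* if $\langle Vx-Vy,x-y\rangle\ge\nu\|Vx-Vy\|^2$ on its domain. A bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Consider bifunctions $\theta,G_1,G_2:C\times C\to\mathbb R$, functions $\varphi,\phi,\psi:C\to\mathbb R$, mappings $F,B,B_1,B_2:C\to H$ and a maximal monotone operator $M:H\to2^H$. The variational inclusion for $B$ and $M$ has the solution set
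$$I(B,M)=\{x\in C:0\in Bx+Mx\}.$$
The solution set $GMEP$ of the generalized mixed equilibrium problem consists of the points $x\in C$ with
$$\theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Given $\mu_1,\mu_2>0$, let $\Omega$ be the set of first components of the solutions $(\bar x,\bar y)\in C\times C$ of the system
$$\begin{cases}G_1(\bar x,x)+\phi(x)-\phi(\bar x)+\langle B_1\bar y+\frac1{\mu_1}(\bar x-\bar y),x-\bar x\rangle\ge0,&\forall x\in C,\\ G_2(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B_2\bar x+\frac1{\mu_2}(\bar y-\bar x),y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$
The problem is to approximate a point of
$$\mathcal F=\operatorname{Fix}(\mathfrak S)\cap GMEP\cap\Omega\cap I(B,M).$$

The usual assumptions on a bifunction $\theta$ are that, for all $x,y,z\in C$:

- (H1) $\theta(x,x)=0$;
- (H2) $\theta(x,y)+\theta(y,x)\le0$;
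- (H3) $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
- (H4) $\theta(x,\cdot)$ is convex and lower semicontinuous.

Building on work of Shehu [2] and others, Jeong [1] studied the iteration
$$\begin{cases}z_n=T^{(\theta,\varphi)}_{\delta_n}(x_n-\delta_nFx_n),\qquad v_n=T^{(G_2,\psi)}_{\mu_2}(z_n-\mu_2B_2z_n),\\ y_n=T^{(G_1,\phi)}_{\mu_1}(v_n-\mu_1B_1v_n),\qquad w_n=J_{M,\lambda}(y_n-\lambda By_n),\\ h_n=\frac1{t_n}\int_0^{t_n}T(u)w_n\,du,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)h_n.\end{cases}\tag{1.3}$$
The resolvents $T_r^{(\theta,\varphi)}$ and $J_{M,\lambda}$ are recalled in Section 2. Here and below $\gamma,\lambda,\mu_1,\mu_2,\delta_n,t_n>0$, $\alpha_n\in(0,1)$ and $\beta_n\ge0$, and the iterates are understood to lie in the domain of $f$ and $F$. The last two conventions are tacit in [1]. The main result of that paper is printed with the following hypotheses. We write $\zeta_1,\zeta_2$ for the constants called $\beta_1,\beta_2$ there.

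**Statement 1.1** ([1, Theorem 3.1]) *Suppose that $\theta,G_1,G_2$ satisfy (H1)-(H4), that $\varphi,\phi,\psi$ are convex and lower semicontinuous, and that $C$ is bounded or the coercivity condition (A1) of [1] holds. Suppose that $F,B,B_1,B_2$ are inverse strongly monotone with constants $\zeta,\beta,\zeta_1,\zeta_2$, that $f:C\to C$ is a contraction with constant $\alpha\in(0,1)$, and that $A$ is strongly positive with coefficient $\bar\gamma$ and $\|A\|\le1$. Assume $\mathcal F\neq\emptyset$, $t_n\to\infty$,*
$$\gamma<\frac{\bar\gamma}{\alpha(1-\alpha_n\bar\gamma)},\quad\mu_1\le2\zeta_1,\quad\mu_2\le2\zeta_2,\quad\lambda\le2\beta,\quad\delta_n\le2\zeta,$$
*and*

- (C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (C2) $\sum\beta_n<\infty$, $\sum|\beta_{n+1}-\beta_n|<\infty$;
- (C3) $\liminf\delta_n>0$, $\sum|\delta_{n+1}-\delta_n|<\infty$;
- (C4) $(t_n-t_{n-1})/(t_n\alpha_n)\to0$.

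*Then the sequence (1.3), started in $C$, converges strongly to $x^*=P_{\mathcal F}(\gamma f+I-A)x^*$. This point satisfies*
$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal F,\tag{1.4}$$
*and $(x^*,y^*)$ solves (1.2) for $y^*=T^{(G_2,\psi)}_{\mu_2}(x^*-\mu_2B_2x^*)$.*

This statement needs a correction at the boundary of its parameter range. Steps 1 and 3 of the proof in [1] use the strict inequalities
$$\gamma\alpha<\bar\gamma,\quad\mu_1<2\zeta_1,\quad\mu_2<2\zeta_2,\quad\lambda<2\beta,\quad\limsup_{n\to\infty}\delta_n<2\zeta,\tag{1.5}$$
whereas the printed hypotheses give only their non-strict versions. Examples 3.1 and 3.2 show that the conclusion can fail when any one of the five becomes an equality. Thus (1.5) must be read as part of the theorem.

The proof in [1] first shows that $\|x_{n+1}-x_n\|\to0$. It then proves that a series of residuals vanish, and identifies weak cluster points by a separate argument for each problem. Shorter methods are known for parts of (1.3). For the semigroup alone, Shimizu and Takahashi [3] need no conditions on differences of parameters. For strongly quasinonexpansive sequences of mappings, such conditions can be avoided by the method of Maingé [4]; see Saejung and Wongchan [5] and Aoyama and Kohsaka [6]. The integral means in (1.3), however, need not form such a sequence (Remark 3.1).

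In this paper we prove Statement 1.1 under (1.5), with all four difference conditions omitted. The main point is to follow the average
$$s_n=\tfrac12\big(\|x_n-x^*\|^2+\|w_n-x^*\|^2\big)$$
instead of $\|x_n-x^*\|^2$. In the recursion for $s_n$, the residuals and the viscosity term refer to the same iterate, so consecutive iterates never have to be shown to be close. We combine this with the known device of dividing the residual by $\alpha_n$ and absorbing it in the viscosity term; see, for instance, Wang, Wang and Xu [7] and Sulaver [8, Lemma 2.2].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. The metric projection onto a nonempty closed convex set $E$ is characterized by
$$z=P_Ex\iff z\in E\ \text{ and }\ \langle x-z,y-z\rangle\le0,\quad\forall y\in E.\tag{2.1}$$
The fixed point set of a nonexpansive mapping $U:C\to H$ is closed and convex. Indeed, $q\in C$ is fixed exactly when $\|Ux-q\|^2\le\|x-q\|^2$ for all $x\in C$, and these inequalities are affine in $q$.

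We next recall the resolvents in (1.3). If $N:H\to2^H$ is monotone and $r>0$, then $J_{N,r}=(I+rN)^{-1}$ is single-valued. By Minty's theorem it is defined on all of $H$ when $N$ is maximal [9].

Let $\theta$ satisfy (H1)-(H4) and let $\varphi$ be convex and lower semicontinuous. Then $\Theta(x,y)=\theta(x,y)+\varphi(y)-\varphi(x)$ also satisfies (H1)-(H4). For such a bifunction and any $x\in H$ and $r>0$, there exists $z\in C$ with
$$\Theta(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C$$
(Blum and Oettli [10]; see [11, Lemma 2.12]). This point is denoted by $T_r^{(\theta,\varphi)}x$. As in [12], put
$$Nz=\{\xi\in H:\Theta(z,y)\ge\langle\xi,y-z\rangle\ \ \forall y\in C\}\quad(z\in C),$$
and $Nz=\emptyset$ for $z\notin C$. Then $N$ is monotone by (H2), and the inequality defining $z$ says that $(x-z)/r\in Nz$. Hence $z$ is unique and $T_r^{(\theta,\varphi)}=J_{N,r}$.

The two existence theorems just quoted serve only to define the mappings in (1.3). The first four steps of the iteration now have the same form, and one lemma covers them all. Part (i) is the known averagedness estimate for forward-backward mappings (see [13]), and part (ii) is a version of Browder's demiclosedness principle [14]. We derive both from a single inequality.

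**Lemma 2.1** *Let $N$ be monotone, with $J_{N,r}$ defined on $H$ for all $r>0$. Let $D\subset H$, let $V:D\to H$ be $\nu$-inverse strongly monotone, and put $U_r=J_{N,r}(I-rV)$.*

(i) *For $x,x'\in D$ and $r>0$,*
$$\|U_rx-U_rx'\|^2\le\|x-x'\|^2-\Big(1-\frac r{2\nu}\Big)\|(x-U_rx)-(x'-U_rx')\|^2.$$

(ii) *If $x_n,q\in D$, $x_n\rightharpoonup q$, $r_n\to r\in(0,2\nu)$ and $x_n-U_{r_n}x_n\to e$, then $U_rq=q-e$.*

*Proof* By definition,
$$z=U_rx\iff\frac{x-z}r-Vx\in Nz.\tag{2.2}$$
Let $z=U_rx$, $z'=U_{r'}x'$, $\xi=x-z$ and $\xi'=x'-z'$. Since $N$ is monotone and $z-z'=(x-x')-(\xi-\xi')$,
$$\begin{aligned}\Big\langle\frac\xi r-\frac{\xi'}{r'},z-z'\Big\rangle&\ge\langle Vx-Vx',z-z'\rangle\\&\ge\nu\|Vx-Vx'\|^2-\|Vx-Vx'\|\,\|\xi-\xi'\|\ge-\frac{\|\xi-\xi'\|^2}{4\nu}.\end{aligned}\tag{2.3}$$
For (i), take $r'=r$ and insert (2.3) into
$$\|x-x'\|^2=\|z-z'\|^2+2\langle\xi-\xi',z-z'\rangle+\|\xi-\xi'\|^2.$$

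For (ii), apply (2.3) to the pairs $(x_n,r_n)$ and $(q,r)$, so that $\xi'=q-U_rq$. In the inner product on the left, the first factor converges strongly to $(e-\xi')/r$ and the second converges weakly to $\xi'-e$. Hence $\|e-\xi'\|^2/r\le\|e-\xi'\|^2/(4\nu)$, which forces $\xi'=e$. $\square$

**Remark 2.1** Denote the four mappings in (1.3) by
$$\begin{aligned}Q_r&=T_r^{(\theta,\varphi)}(I-rF),&S_2&=T_{\mu_2}^{(G_2,\psi)}(I-\mu_2B_2),\\S_1&=T_{\mu_1}^{(G_1,\phi)}(I-\mu_1B_1),&R&=J_{M,\lambda}(I-\lambda B).\end{aligned}$$
By (2.2), problem (1.1) reads $x=Q_rx$ for any $r>0$, the inclusion reads $x=Rx$, and system (1.2) reads $\bar x=S_1\bar y$, $\bar y=S_2\bar x$. Thus
$$GMEP=\operatorname{Fix}(Q_r),\qquad\Omega=\operatorname{Fix}(S_1S_2),\qquad I(B,M)=\operatorname{Fix}(R).$$

## 3 Main results

We let $f$ and $F$ be defined on any set $K$ with $C\subset K\subset H$. The setting of [1] is $K=C$. When $K=H$, the iterates lie in $K$ automatically.

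**Theorem 3.1** *Let $\theta,G_1,G_2$ satisfy (H1)-(H4), and let $\varphi,\phi,\psi$ be convex and lower semicontinuous. Let $F:K\to H$ and $B,B_1,B_2:C\to H$ be inverse strongly monotone with constants $\zeta,\beta,\zeta_1,\zeta_2$. Let $M$ be maximal monotone, let $\mathfrak S$ be a nonexpansive semigroup on $H$, and suppose that $\mathcal F\ne\emptyset$. Let $f:K\to H$ be a contraction with constant $\alpha$, and let $A$ be strongly positive with coefficient $\bar\gamma$. Assume (1.5) and*
$$\alpha_n\to0,\qquad\sum_{n=1}^\infty\alpha_n=\infty,\qquad\beta_n\to0,\qquad\liminf_{n\to\infty}\delta_n>0,\qquad t_n\to\infty.$$
*Then every sequence $\{x_n\}\subset K$ satisfying (1.3) converges strongly to the unique solution $x^*\in\mathcal F$ of (1.4). Moreover, $x^*=P_{\mathcal F}(\gamma f+I-A)x^*$, and $(x^*,y^*)$ solves (1.2) for $y^*=S_2x^*$.*

*Proof* Fix $\eta\in(\gamma\alpha,\bar\gamma)$ and put $\kappa=\eta-\gamma\alpha$. Since $\|I-\rho A\|^2\le1-2\rho\bar\gamma+\rho^2\|A\|^2$ for $\rho>0$, we have
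$$\|I-\rho A\|\le1-\rho\eta\quad\text{for all small }\rho>0.\tag{3.1}$$
By Remark 2.1 and Lemma 2.1(i), $\mathcal F$ is an intersection of fixed point sets of nonexpansive mappings on $C$, so it is closed and convex. For small $\rho$, the mapping $P_{\mathcal F}(I-\rho A+\rho\gamma f)$ is a contraction of $\mathcal F$ with constant $1-\kappa\rho$. Let $x^*$ be its unique fixed point. By (2.1), the fixed point equation is equivalent to (1.4) for every $\rho>0$, including $\rho=1$. The pair $(x^*,y^*)$ solves (1.2) by Remark 2.1.

It remains to prove that $x_n\to x^*$. After discarding finitely many terms, we may assume that the $\delta_n$ lie in a compact subinterval of $(0,2\zeta)$, that $\beta_n+\alpha_n\eta\le\frac12$, and that (3.1) holds for $\rho=\alpha_n/(1-\beta_n)$. Put $g=\gamma f(x^*)-Ax^*$, $e=x^*-y^*$ and
$$s_n=\tfrac12\big(\|x_n-x^*\|^2+\|w_n-x^*\|^2\big),\qquad d_n=\tfrac12\big(\|x_n-x^*\|^2-\|w_n-x^*\|^2\big).$$

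**Step 1.** *The sequence $\{x_n\}$ is bounded, and*
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+\alpha_n\tau_{n+1},\quad\text{where }\ \tau_n=2\langle g,x_n-x^*\rangle-\frac{d_n}{\alpha_{n-1}}.\tag{3.2}$$

Applied in turn, $Q_{\delta_n},S_2,S_1,R$ send $x_n$ to $z_n,v_n,y_n,w_n$ and send $x^*$ to $x^*,y^*,x^*,x^*$. Adding the four corresponding instances of Lemma 2.1(i) gives a constant $c>0$, independent of $n$, such that
$$d_n\ge c\big(\|x_n-z_n\|^2+\|z_n-v_n-e\|^2+\|v_n-y_n+e\|^2+\|y_n-w_n\|^2\big).\tag{3.3}$$
In particular $d_n\ge0$. As $x^*\in\operatorname{Fix}(\mathfrak S)$, it follows that $\|h_n-x^*\|\le\|w_n-x^*\|\le\|x_n-x^*\|$. Now
$$x_{n+1}-x^*-\alpha_ng=\alpha_n\gamma\big(f(x_n)-f(x^*)\big)+\beta_n(x_n-x^*)+\big((1-\beta_n)I-\alpha_nA\big)(h_n-x^*),$$
so (3.1) yields
$$\|x_{n+1}-x^*-\alpha_ng\|\le a_n\|x_n-x^*\|+b_n\|w_n-x^*\|,\tag{3.4}$$
where $a_n=\beta_n+\alpha_n\gamma\alpha$ and $b_n=1-\beta_n-\alpha_n\eta$. These weights satisfy $0\le a_n\le\frac12\le b_n$ and $a_n+b_n=1-\kappa\alpha_n$. Therefore
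$$\|x_{n+1}-x^*\|\le(1-\kappa\alpha_n)\|x_n-x^*\|+\alpha_n\|g\|\le\max\{\|x_n-x^*\|,\|g\|/\kappa\},$$
and $\{x_n\}$, $\{w_n\}$, $\{h_n\}$ are bounded. Squaring (3.4) and using convexity of the square, we get
$$\|x_{n+1}-x^*\|^2-2\alpha_n\langle g,x_{n+1}-x^*\rangle\le a_n(s_n+d_n)+b_n(s_n-d_n)\le(1-\kappa\alpha_n)s_n.$$
This is (3.2), because $\|x_{n+1}-x^*\|^2=s_{n+1}+d_{n+1}$.

**Step 2.** *Every weak cluster point $q$ of $\{x_n\}$ lies in $\operatorname{Fix}(\mathfrak S)$.*

We use the classical averaging argument of nonlinear ergodic theory (cf. [3, 15]). Fix $t\ge0$, put $q'=T(t)q$, and let $\Lambda=\sup_{n,u}\|T(u)w_n-q'\|^2$. This number is finite because $\|T(u)w_n-x^*\|\le\|w_n-x^*\|$. From $\|T(u+t)w_n-q'\|\le\|T(u)w_n-q\|$ we obtain
$$\int_0^{t_n}\|T(u)w_n-q'\|^2du\le\int_0^{t+t_n}\|T(u)w_n-q'\|^2du\le\Lambda t+\int_0^{t_n}\|T(u)w_n-q\|^2du.$$
Expanding the squares and dividing by $t_n$ gives
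$$\|q-q'\|^2+2\langle h_n-q,q-q'\rangle\le\frac{\Lambda t}{t_n}.$$
Since $x_{n+1}-h_n=\alpha_n(\gamma f(x_n)-Ah_n)+\beta_n(x_n-h_n)\to0$, a subsequence of $\{h_n\}$ converges weakly to $q$. Passing to the limit along it gives $q'=q$.

**Step 3.** *We have $\limsup_{n\to\infty}\tau_n\le0$, and hence $x_n\to x^*$.*

Suppose that $\tau_n\ge\varepsilon>0$ along a subsequence. Refine it so that $x_n\rightharpoonup q$ and $\delta_n\to\delta\in(0,2\zeta)$. Along this subsequence, the definition of $\tau_n$ gives
$$0\le d_n\le2\alpha_{n-1}\langle g,x_n-x^*\rangle\to0\qquad\text{and}\qquad2\langle g,q-x^*\rangle\ge\varepsilon.\tag{3.5}$$
By (3.3),
$$x_n-z_n\to0,\qquad z_n-v_n\to e,\qquad v_n-y_n\to-e,\qquad y_n-w_n\to0.$$
Thus $z_n\rightharpoonup q$, $v_n\rightharpoonup q-e$ and $y_n\rightharpoonup q$, and these limits lie in the weakly closed set $C$. Lemma 2.1(ii), applied to each of the four mappings, gives
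$$Q_\delta q=q,\qquad S_2q=q-e,\qquad S_1(q-e)=q,\qquad Rq=q.$$
By Remark 2.1 and Step 2, $q\in\mathcal F$. Then (1.4) says that $\langle g,q-x^*\rangle\le0$, which contradicts (3.5).

Consequently, for each $\varepsilon>0$ we have $\tau_{n+1}\le\kappa\varepsilon$ for all large $n$, and (3.2) becomes
$$s_{n+1}-\varepsilon\le(1-\kappa\alpha_n)(s_n-\varepsilon).$$
Since $\sum\alpha_n=\infty$, iterating gives $\limsup s_n\le\varepsilon$. Hence $\|x_n-x^*\|^2\le2s_n\to0$. $\square$

**Corollary 3.1** *Statement 1.1 holds whenever the strict inequalities (1.5) are satisfied.*

*Proof* Condition (C2) gives $\beta_n\to0$. Apply Theorem 3.1 with $K=C$. $\square$

The following examples, which play no part in the proof, show that none of the five inequalities in (1.5) can be relaxed. In both we take $C=H$, $A=I$, $\bar\gamma=\zeta=\beta=\zeta_1=\zeta_2=1$, $\alpha=\frac12$ and
$$\alpha_n=(n+1)^{-1/2},\qquad\beta_n=0,\qquad t_n=40n^2.$$
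The sequence $\{\delta_n\}$ is constant, so (C1)-(C4) hold. We let $\theta,G_1,G_2,\varphi,\phi,\psi$ and $M$ vanish, so that every resolvent is the identity. Condition (A1) of [1] then asks, for each $x$, for a point $y$ such that $\langle y-z,z-x\rangle<0$ for all $z$ outside a bounded set. The choice $y=x$ satisfies it.

**Example 3.1** (One step size at its endpoint) Let $H=\mathbb R^2$, $p=(1,0)$ and
$$L(\xi_1,\xi_2)=(-\xi_2,\xi_1)+\partial k(\xi_1,\xi_2),\qquad k(\xi_1,\xi_2)=\max\{-\xi_2,0\}.$$
As the sum of a skew linear map and the subdifferential of a finite convex function, $L$ is maximal monotone with domain $H$. By the generation theorem [9, Théorème 3.1], the inclusion $-\dot\xi\in L\xi$ has a unique Lipschitz solution on $[0,\infty)$ from each initial point, and these solutions define a nonexpansive semigroup $\mathfrak S$ on $H$. Since $0\in L0$ and $0\in Lp$, it fixes $0$ and $p$. Substitution shows that
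$$T(u)(-p)=(-\cos u,\sin u)\quad(0\le u\le\pi),\qquad T(u)(-p)=p\quad(u\ge\pi).$$
The nonexpansive means $\sigma_tx=\frac1t\int_0^tT(u)x\,du$ therefore satisfy
$$\|\sigma_t(-p)-p\|\le2\pi/t.\tag{3.6}$$

Let any one of $F,B_1,B_2,B$ be the identity, with step size $2$, and let the other three be zero, with step size $1$. Then $w_n=-x_n$ and $\mathcal F=\{0\}$. Take $\gamma=1$, $f\equiv p$ and $x_1=p$. All hypotheses of Statement 1.1 hold, and exactly one inequality in (1.5) fails. By (3.6),
$$\|x_{n+1}-p\|=(1-\alpha_n)\|\sigma_{t_n}(-x_n)-p\|\le\|x_n-p\|+2\pi/t_n.$$
Hence $\|x_n-p\|\le\pi^3/120<\frac12$ for all $n$, and $\{x_n\}$ does not converge to $0$.

**Example 3.2** (The case $\gamma\alpha=\bar\gamma$) Let $H=\mathbb R$, $T(u)=I$ and $F=B=B_1=B_2=0$, with all step sizes equal to $1$. Take $f(x)=(x+1)/2$ and $\gamma=2$. Since $2<2/(1-\alpha_n)$ for every $n$, the hypotheses of Statement 1.1 hold. But $x_{n+1}=x_n+\alpha_n$, so $x_n\to\infty$.

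**Remark 3.1** A sequence $\{U_n\}$ of quasinonexpansive mappings is of strongly quasinonexpansive type [6] if $U_nx_n-x_n\to0$ whenever $\{x_n\}$ is bounded and $\|x_n-q\|-\|U_nx_n-q\|\to0$ for a common fixed point $q$. By (3.6), the means $\sigma_{t_n}$ of Example 3.1 violate this condition with $x_n\equiv-p$ and $q=0$. Convergence theorems for such sequences therefore do not apply directly to (1.3). A small loss of distance at step $n$ controls $x_n-w_n$, but it need not control $x_n-x_{n+1}$. This is why (3.2) is arranged to pair $\langle g,x_{n+1}-x^*\rangle$ with $d_{n+1}$ rather than with $d_n$.

**Remark 3.2** Theorem 3.1 and its proof compare with [1] as follows.

1. The estimate of $\|x_{n+1}-x_n\|$ (Step 2 of [1]) is absent. So are the comparison of resolvents with different parameters, the three bounded variation conditions and (C4).
2. The residual estimates in Steps 3 and 4 of [1] are replaced by the single sum (3.3).
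3. The separate limit arguments for $GMEP$, $\Omega$ and $I(B,M)$ in Step 6 of [1] are replaced by Lemma 2.1(ii). The proof needs neither maximality of $M+B$, nor the uniform ergodic lemma of [3], nor an auxiliary lemma on real sequences.
4. The condition $\sum\beta_n<\infty$ is weakened to $\beta_n\to0$. The bound $\|A\|\le1$ and the coercivity or boundedness assumption are dropped. Self-adjointness of $A$, which the norm computation in [1] uses implicitly, is not required.
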